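# THE PRECISION COMPLEXITY OF REPRODUCIBLE SPECTRAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two training runs with the same random seed can return different weights because their gradients contain different numerical errors. How accurate must the gradients be before some optimizer can prevent this? We answer the question, up to lower-order terms, for smooth nonconvex objectives of a $d_1\times d_2$ matrix. Smoothness and initial gap are normalized, and gradient errors are arbitrary but fixed before the seed is drawn. Let $m=d_1d_2$ and $k=\min(d_1,d_2)$. Finding a point of nuclear gradient norm at most $2^{-n}$ is known to take $n+\frac12\log_2k+O(1)$ bits of Frobenius input precision. We prove that, for all large $n$ and every matrix shape, returning the *same* such point with constant probability takes

$$n+\tfrac12\log_2k+\min\{n+\tfrac12\log_2m,\ \log_2m\}$$

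bits, up to an additive $O(\sqrt n)$. For $m\ge4^n$, reproducibility therefore doubles the coefficient of $n$. The main result is the lower bound, which holds for optimizers with unlimited queries and computation that reveal only their final point. It shows that randomly rounded spectral descent has nearly the smallest possible total-variation sensitivity in high dimension, and that the exponential mechanism does in low dimension. The matching same-seed procedures use exhaustive enumeration. The proof builds objectives that repeatedly compress their sensitivity into a reusable set of coordinates.

## 1 INTRODUCTION

A training run depends on its seed and on its arithmetic. The seed is easy to record. The rounding errors change with the hardware and the order of summation, and later iterations can amplify them. Raising the precision makes two runs agree for longer, and changing the optimizer might help further. This paper asks: *how much gradient precision does the best possible optimizer need to return the same approximately stationary point twice?*

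Anonymous (2026) studies precision and stability for a single spectral update. That work finds the best descent guarantee available to an update rule of prescribed sensitivity, and it converts the guarantee into precision budgets for stationarity. It leaves open how sensitive a complete optimization must be.

There is a natural upper bound. Rounding one vector in $\mathbb R^m$ reproducibly requires its error to be about $\sqrt m$ times smaller than the rounding tolerance. Over $T$ adaptive steps, the factor becomes $\sqrt{mT}$. This accounting reproduces the whole trajectory, whereas only the endpoint is wanted. An optimizer could search globally, average over trajectories, or let runs separate and meet again. The endpoint also has only $m$ coordinates, so a direct isoperimetric argument does not see $mT$ dimensions. It is thus plausible that the factor $\sqrt T$ is an artifact.

We show that it is necessary, up to a subpolynomial loss, until $T$ reaches $m$. The results are as follows.

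- We determine the *input precision of reproducible stationarity* to within $O(\sqrt n)$ bits, for all large $n$ and all matrix shapes (Theorem 1). The case $d_2=1$ is ordinary smooth nonconvex optimization in Euclidean space.
- We determine the *minimax sensitivity of a complete optimizer* in total variation, up to a factor $2^{O(\sqrt n)}$ (Corollary 2). The lower bound holds even if the optimizer is given the exact objective.
- We construct *slowly varying objectives with no stable choice of stationary point* (Theorem 5). The main analytic tool is a quadratic well whose gradient varies much more slowly than its center (Lemma 7).

### 1.1 Comparison with related work

**Gradient precision and reproducible optimization.** We use the objective class and gradient oracle of Anonymous (2026, Appendix G), which follow the model of Kawamura & Cook (2012). Theorem 7 and Proposition 13 of that work yield the precision $n+\frac12\log_2k+O(1)$ for stationarity alone. Ahn et al. (2022) introduced a theory of reproducibility under inexact gradients, continued by Zhang et al. (2023). They bound the distance between two outputs for convex and convex-concave problems. We treat nonconvex objectives and require equal outputs under a shared seed, as in replicable learning (Impagliazzo et al., 2022).

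**Stable rounding and composition.** Kindler et al. (2008) show that a $\sqrt m$ overhead is optimal for noise-resistant rounding, and Hopkins et al. (2024) relate such bounds to replicable mean estimation. These results concern one rounding decision and correspond to $\frac12\log_2m$ extra bits. Bun et al. (2023) and Banihashem et al. (2026) study the cost of composing replicable procedures. Our bound concerns a single output, with no restriction on how it is obtained. We know of no earlier lower bound for this task with an overhead of order $\sqrt{mT}$.

**Private stationary points.** Noisy gradient methods and the exponential mechanism (McSherry & Talwar, 2007) are standard in private nonconvex optimization (Arora et al., 2023). Our upper bounds assemble these tools, and we claim no new technique for them. Annamalai (2024) gives nonconvex losses on which hiding the iterates of one algorithm, DP-SGD, brings no privacy gain. Our lower bound covers all algorithms. Its objectives are not empirical risks on neighboring datasets, so it does not settle private empirical risk minimization.

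**Large-girth graphs and hard objectives.** Large girth obstructs slowly varying probability measures (Willett, 2011), yet is compatible with coarse Hilbert embeddings (Arzhantseva et al., 2012). That contrast motivates our construction. We also use deletion in random graphs (Erdős, 1959), weighted edge coordinates for trees (Bourgain, 1986), smoothing in the spirit of Lasry & Lions (1986), and reuse of space by pebbling (Paterson & Hewitt, 1970). Gating each stage of an objective by earlier stages follows Carmon et al. (2020).

## 2 Optimal input precision for reproducible stationarity

**Notation and information model.** Let $\mathbb M=\mathbb R^{d_1\times d_2}$, $m=d_1d_2$, $k=\min(d_1,d_2)$ and $\varepsilon=2^{-n}$. The class $\mathcal F$ consists of the differentiable $f:\mathbb M\to\mathbb R$ satisfying

$$f(W+Z)\le f(W)+\langle\nabla f(W),Z\rangle+\tfrac12\|Z\|_{\rm op}^2,\qquad f(0)-\inf f\le1. \tag{1}$$

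A point $W$ is *$\varepsilon$-stationary* if $\|\nabla f(W)\|_*\le\varepsilon$. For matrix-valued maps, write $\|H\|_\infty=\sup_W\|H(W)\|_F$. Total variation distance is denoted by $\mathrm{TV}$.

A *$p$-oracle* for $f$ is a map $H$ from dyadic matrices to dyadic matrices with $\|H-\nabla f\|_\infty\le2^{-p}$. It can answer every request of precision at most $p$. A procedure $\mathcal A$ queries $H$, reads a seed $\omega$ drawn independently of $H$, and almost surely returns a dyadic matrix. We call it *reproducible at precision $p$* if, for every $f\in\mathcal F$ and all $p$-oracles $H,H'$ for $f$,

$$\Pr_\omega[\mathcal A^H(\omega)\text{ is }\varepsilon\text{-stationary}]\ge\tfrac23,\qquad \Pr_\omega[\mathcal A^H(\omega)\ne\mathcal A^{H'}(\omega)]\le\tfrac14. \tag{2}$$

Queries and running time are unrestricted. Let $p^*_{\rm rep}$ be the least $p$ for which such a procedure exists, and put

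$$\delta_\star=\frac1{\sqrt k}\max\Big\{\frac{\varepsilon^2}{\sqrt m},\ \frac{\varepsilon}{m}\Big\}.$$

The precision displayed in the abstract is $\log_2(1/\delta_\star)$.

**Theorem 1 (Precision of reproducible stationarity).** *There are absolute constants $C,n_0$ such that, for all $n\ge n_0$ and $d_1,d_2\ge1$,*

$$\log_2\frac1{\delta_\star}-C\sqrt n\ \le\ p^*_{\rm rep}\ \le\ \log_2\frac1{\delta_\star}+\log_2n+C.$$

*The term $\log_2n$ can be omitted when $m\ge4^n$. The lower bound already holds for the objectives in $\mathcal F$ that satisfy $\|\nabla f(W)-\nabla f(W')\|_*\le\|W-W'\|_{\rm op}$.*

*Proof idea.* Section 3 gives two optimizers with stable output laws, and correlated sampling turns stable laws into equal outputs. Section 4 gives objectives on which no output law is stable. Appendix F completes the proof. □

**Interpretation of the two regimes.** Descent takes $T=\Theta(4^n)$ steps. Stationarity alone tolerates gradient errors of order $\varepsilon/\sqrt k$. Reproducibility divides this tolerance by $\min\{\sqrt{mT},m\}$, up to a factor $T^{o(1)}$. As long as there are more parameters than steps, reproducing the endpoint needs almost as much precision as reproducing every update.

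The same construction measures the intrinsic sensitivity of the problem. Consider rules $S$ assigning to each $f\in\mathcal F$ a Borel probability measure with mass at least $2/3$ on its $\varepsilon$-stationary points. Let $\mathfrak L$ be the infimum, over these rules, of the Lipschitz constant of $S$ from $\|\nabla f-\nabla g\|_\infty$ to $\mathrm{TV}$.

**Corollary 2 (Minimax sensitivity of a complete optimizer).** *For an absolute constant $C$, all $n\ge n_0$ and all matrix shapes,*

$$2^{-C\sqrt n}/\delta_\star\ \le\ \mathfrak L\ \le\ Cn/\delta_\star.$$

The proof is in Appendix F.

## 3 Two optimizers with stable output laws

The first optimizer randomly rounds each gradient and takes a spectral descent step. The second samples from a grid, favoring points with small observed gradient.

**Proposition 3 (Achievable sensitivity).** *There are two procedures, with finitely supported output laws $S_1(H)$ and $S_2(H)$, that return an $\varepsilon$-stationary point with probability at least $2/3$ whenever $f\in\mathcal F$ and $\|H-\nabla f\|_\infty\le\varepsilon/(100\sqrt k)$. For all maps $H,H'$,*

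$$\mathrm{TV}(S_1(H),S_1(H'))\le\frac{C\sqrt{km}}{\varepsilon^2}\,\|H-H'\|_\infty,$$

$$\mathrm{TV}(S_2(H),S_2(H'))\le\frac{C\sqrt k\,m\,(n+\log_2m)}{\varepsilon}\,\|H-H'\|_\infty .$$

*The first procedure makes $64\cdot4^n$ gradient queries.*

Appendix B gives the proof. For $m\ge4^n$, nearly optimal sensitivity is therefore attained with the usual number of queries. The conversion to equal outputs in Theorem 1 enumerates the output law and takes exponential time.

## 4 The instability of stationary points

The lower bound places objectives at the vertices of a graph, with similar objectives adjacent. Its combinatorial part is short.

**Lemma 4 (Forests force disagreement).** *Let $(V,E)$ be a finite simple graph of minimum degree at least $100$. For $u\in V$, let $\mu_u$ be a probability measure and $S_u$ a measurable set with $\mu_u(S_u)\ge1-\alpha$. Suppose that $\{u:W\in S_u\}$ induces a forest for every point $W$. Then some edge $uv$ has $\mathrm{TV}(\mu_u,\mu_v)\ge0.98-2\alpha$.*

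*Proof.* Let $q_u$ be the density of $\mu_u$ restricted to $S_u$, relative to $\sum_v\mu_v$. For each $W$, root its forest and charge each edge to its child endpoint. This gives

$$\sum_{uv\in E}\min\{q_u(W),q_v(W)\}\le\sum_{u\in V}q_u(W).$$

After integration, some edge has $\int\min\{q_u,q_v\}\le|V|/|E|\le1/50$. For that edge, $1-\mathrm{TV}(\mu_u,\mu_v)\le1/50+2\alpha$. □

The work lies in meeting the forest condition while adjacent objectives stay extremely close.

**Theorem 5 (Slowly varying objectives with acyclic solution sets).** *There are absolute constants $C,n_0$ with the following property. If $n\ge n_0$ and $m\ge2^{C\sqrt n}$, there are a finite simple graph of minimum degree at least $100$ and objectives $f_u\in\mathcal F$, indexed by its vertices, such that:*

1. *$\|\nabla f_u-\nabla f_v\|_\infty\le2^{C\sqrt n}\delta_\star$ for every edge $uv$;*
2. *for every $W$, the set $\{u:\|\nabla f_u(W)\|_*\le\varepsilon\}$ induces a forest;*
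3. *$\|\nabla f_u(W)-\nabla f_u(W')\|_*\le\|W-W'\|_{\rm op}$ for all $u,W,W'$.*

*Proof idea.* We suppress factors polynomial in an auxiliary integer $\ell$.

*Slow wells.* Give each vertex of a large-girth graph a codeword in about $R$ dimensions, so that squared distances between codewords locally equal graph distances divided by $R$. A quadratic centered at the codeword changes its gradient by $R^{-1/2}$ per edge. Near its center, it can be replaced by a well whose gradient changes by only $R^{-1}$ per edge. Such a well holds a block of coordinates at the codeword, but it does not attract the block from far away.

*A tower of hints.* Each graph maps to $O(\ell^2)$ copies of a lower graph, by maps that contract distances by $\ell$. Together, the lower codewords locate a vertex within a tree-like ball. Once they are held in place, a joint slow well attracts the upper block from its entire range. Only the bottom level needs an ordinary quadratic. Under $J$ levels, that quadratic changes by $\ell^{-J}R^{-1/2}$ per edge.

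*Reuse of coordinates.* The lower codewords are found one after another in a shared workspace. The initial gap is then about $T=\ell^{2J}$, while the dimension stays near $R$. The gradient changes by about $(RT)^{-1/2}+R^{-1}$ per edge, and every stationary point displays the top codeword. Appendices C–F give the full proof. □

## 5 Conclusion

Under worst-case gradient errors, reproducing a stationary point takes substantially more precision than finding one. For $m\ge4^n$ the extra cost is $n+\frac12\log_2m$ bits, up to $O(\sqrt n)$, whatever the optimizer. For smaller $m$ it is $\log_2m$ bits, up to the same error. We do not remove the $O(\sqrt n)$ gap, and we do not determine the running time needed for same-seed agreement at the optimal precision.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been independently refereed.

## REPRODUCIBILITY STATEMENT

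The appendices contain all remaining proofs. The only substantial external result used is Dvoretzky's theorem, stated in Appendix F.1.

## REFERENCES

K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli, and G. I. Shamir. Reproducibility in optimization: Theoretical framework and limits. *NeurIPS*, 2022.

M. S. M. S. Annamalai. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. *AISec*, 2024.

Anonymous. A second-order complexity theory for spectral optimization. Submission to ICLR 2027, 2026.

R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.

G. Arzhantseva, E. Guentner, and J. Špakula. Coarse non-amenability and coarse embeddings. *Geometric and Functional Analysis*, 22, 2012.

K. Banihashem, M. Bateni, H. Esfandiari, S. Goudarzi, and M. Hajiaghayi. Replicable composition. arXiv:2604.10423, 2026.

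J. Bourgain. The metrical interpretation of superreflexivity in Banach spaces. *Israel Journal of Mathematics*, 56, 1986.

A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.

M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. *STOC*, 2023.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

P. Erdős. Graph theory and probability. *Canadian Journal of Mathematics*, 11, 1959.

T. Figiel, J. Lindenstrauss, and V. D. Milman. The dimension of almost spherical sections of convex bodies. *Acta Mathematica*, 139, 1977.

M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, and C. Ye. Replicability in high dimensional statistics. *FOCS*, 2024.

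R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

A. Kawamura and S. Cook. Complexity theory for operators in analysis. *ACM Transactions on Computation Theory*, 4, 2012.

G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson. Spherical cubes and rounding in high dimensions. *FOCS*, 2008.

J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics*, 55, 1986.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

M. S. Paterson and C. E. Hewitt. Comparative schematology. *Project MAC Conference on Concurrent Systems and Parallel Computation*, 1970.

R. Willett. Property A and graphs with large girth. *Journal of Topology and Analysis*, 3, 2011.

L. Zhang, J. Yang, A. Karbasi, and N. He. Optimal guarantees for algorithmic reproducibility and gradient complexity in convex optimization. *NeurIPS*, 2023.

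## A Overview

Appendix B proves Proposition 3. Appendix C constructs the tower of graphs, and Appendix D constructs the slow wells. Appendix E assembles them into Euclidean objectives. Appendix F transfers these objectives to matrices and proves Theorem 5, Theorem 1 and Corollary 2.

Throughout Appendices C–E, fix integers $\ell\ge2$ and $R\ge10^6$, and set

$$b=200\ell^2,\quad L=10^4\ell^2bR,\quad B=8\cdot10^6L/R,\quad N=4B^2L,\quad \Gamma=\sqrt{BL/R}. \tag{3}$$

We write $s\lesssim t$ if $s\le\ell^Ct$ for an absolute constant $C$. Thus $b,\ L/R,\ N/R,\ \Gamma\lesssim1$. Unmarked norms are Euclidean. A graph is viewed as a metric space in which every edge is an interval of length one.

## B Proof of Proposition 3

### B.1 Randomly rounded spectral descent

Let $\sigma$ be the largest power of two not exceeding $\varepsilon/(100\sqrt{km})$. Round a real number $h$ to $j\sigma$ with probability $\cos^2\big(\frac\pi2(h/\sigma-j)\big)$, for integers $j$ with $|h/\sigma-j|<1$. This is the profile of Kindler et al. (2008). The probabilities sum to one, and the vector of their square roots is $\pi/(2\sigma)$-Lipschitz in $h$.

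Set $W_0=0$, $\eta=\varepsilon/8$ and $T=64\cdot4^n$. At step $t$, round the entries of $H(W_t)$ independently to obtain $\widetilde H_t$. By a fixed computable rule, choose a dyadic $D_t$ with

$$\|D_t\|_{\rm op}\le1,\qquad\langle\widetilde H_t,D_t\rangle\ge\|\widetilde H_t\|_*-\varepsilon/100 .$$

Set $W_{t+1}=W_t-\eta D_t$, and finally return a uniformly chosen $W_t$ with $t<T$.

Put $G_t=\nabla f(W_t)$. Since $\|G_t-\widetilde H_t\|_*\le\varepsilon/50$, we have $\langle G_t,D_t\rangle\ge\|G_t\|_*-\varepsilon/20$. Summing (1) gives

$$\frac1T\sum_{t<T}\|G_t\|_*\le\frac1{\eta T}+\frac\eta2+\frac\varepsilon{20}<\frac\varepsilon3 .$$

Markov's inequality gives the success probability.

For two laws, call $\sum\sqrt{\mu\mu'}$ their affinity. It is multiplicative over independent coordinates. Given the same history, the laws of $\widetilde H_t$ under $H$ and $H'$ therefore have affinity at least $1-\theta$, where $\theta=\pi^2\|H-H'\|_\infty^2/(8\sigma^2)$. By induction, the full histories have affinity at least $1-T\theta$. Their total variation distance is then at most $\sqrt{2T\theta}$, which is the first bound.

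### B.2 The exponential mechanism

Let $h$ be the largest power of two not exceeding $\varepsilon/(4m)$. If an entry of the gradient exceeds $h$ in magnitude, moving that coordinate by $h$ lowers $f$ by more than $h^2/2$. Starting from zero, at most $2/h^2$ such moves are possible. Hence the grid

$$\mathcal N=\{jh:\ j\in\mathbb Z,\ |j|\le2/h^2\}^m$$

contains a point of nuclear gradient norm at most $mh\le\varepsilon/4$. Also $\ln|\mathcal N|=O(m(n+\log_2m))$.

Sample $W\in\mathcal N$ with probability proportional to $e^{-\lambda\|H(W)\|_*}$, where $\lambda=2\ln(3|\mathcal N|)/\varepsilon$. The observed norm at any nonstationary point exceeds that at the point just found by at least $\varepsilon/2$. The failure probability is thus at most $|\mathcal N|e^{-\lambda\varepsilon/2}=1/3$.

Replacing $H$ by $H'$ multiplies each probability by at least $\exp(-2\lambda\sqrt k\|H-H'\|_\infty)$. This gives the second bound. □

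## C A tower of large-girth graphs

**Lemma 6 (Graphs, codewords and hints).** *There are finite connected simple graphs $X_0,X_1,\dots$, each of minimum degree at least $100$ and girth greater than $10L$, with maps $\zeta_h:X_h\to\mathbb R^N$ and, for $h\ge1$, maps $\tau_1,\dots,\tau_b:X_h\to X_{h-1}$, such that:*

*(a) $\|\zeta_h\|\le\Gamma$, the map $\zeta_h$ is $R^{-1/2}$-Lipschitz, and*

$$\Big|\,\|\zeta_h(\xi)-\zeta_h(\xi')\|^2-\operatorname{dist}(\xi,\xi')/R\,\Big|\le10^{-5}\quad\text{whenever }\operatorname{dist}(\xi,\xi')\le2L; \tag{4}$$

*(b) each $\tau_i$ is $1/\ell$-Lipschitz, and if $L-1\le\operatorname{dist}(\xi,\xi')\le L$, then $\operatorname{dist}(\tau_i\xi,\tau_i\xi')\ge999bR$ for some $i$.*

*Proof.* We construct $X_h$ from $X_{h-1}$. For $h=0$, omit Step 2 and the walkers.

*Step 1: A walk on the cube.* One step on $\{\pm1\}^N$ flips $B$ coordinates, chosen independently and uniformly with replacement. In $j\le3L$ steps, the probability that at least $t=20L$ choices repeat an earlier choice is at most

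$$\binom{3BL}{t}\Big(\frac{3BL}N\Big)^t\le\Big(\frac{9eB^2L^2}{tN}\Big)^t=\Big(\frac{9e}{80}\Big)^t\le e^{-20L}.$$

So, except with probability $e^{-20L}$, the endpoints have Hamming distance at least $Bj-40L$.

*Step 2: Slow walks on $X_{h-1}$.* Subdivide every edge of $X_{h-1}$ into $\ell$ pieces of length $1/\ell$. Consider simple random walk on the subdivision for $j\le L+1$ steps. Let $r$ be its distance from an original vertex nearest to its start. The walk stays within distance $L$ of that vertex, and this ball is a tree. With $\{r\}$ the fractional part, define

$$\phi(r)=2^{-\lfloor r\rfloor}\big(1-\{r\}/4-\{r\}^2/4\big),\qquad 2^{-r-1}\le\phi(r)\le1 .$$

At a subdivision point, one step lowers the expectation of $\phi$ by $2^{-\lfloor r\rfloor}/(4\ell^2)$. At an original vertex, an outward step multiplies $\phi$ by at most $1-1/(4\ell)$. An inward step multiplies it by at most $1+3/(2\ell)$ and has probability at most $1/100$. In all cases the expectation is multiplied by at most $1-1/(5\ell^2)$.

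Put $s=L/(10\ell^2)=1000bR$ and let $L-2\le j\le L+1$. By Markov's inequality, the walk ends within distance $s$ of its start with probability at most

$$2^{s+2}e^{-j/(5\ell^2)}\le e^{-s}.$$

For $b$ independent walkers, this happens to all of them with probability at most $e^{-bs}=e^{-20L}$.

*Step 3: A graph with no exceptional paths.* The cube walk and the $b$ walkers together form a reversible chain on a finite set. Let $\mathsf P$ be its transition matrix and $\varpi>0$ its product stationary law. Call a trajectory of $j$ steps *forbidden* in either of two cases:

- $j\le3L$ and its cube endpoints have Hamming distance below $Bj-40L$;
- $L-2\le j\le L+1$ and every walker ends within distance $s$ of its start.

Take $M$ vertices with independent labels $y_u\sim\varpi$. Given the labels, join each pair $u,v$ independently with probability $210\,\mathsf P(y_u,y_v)/(M\varpi(y_v))$. This expression is symmetric by reversibility, and it is at most one for large $M$.

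The expected number of edges is $105(M-1)$. The expected number of paths whose labels form a forbidden trajectory is at most

$$M\cdot210^{3L}(3L+4)e^{-20L}\le M .$$

The expected number of cycles of length at most $10L$ is bounded independently of $M$. Delete one edge from each such path and cycle. For large $M$, some outcome retains more than $100M$ edges. Repeatedly deleting vertices of degree below $100$ removes fewer than $100M$ edges, so it leaves a nonempty graph. Let $X_h$ be one of its components.

*Step 4: The maps.* At a vertex, let $\tau_i$ be the position of walker $i$, and let $\zeta_h$ be the cube label divided by $2\sqrt{BR}$. Extend both linearly along edges. The norm and Lipschitz bounds follow directly.

For vertices, $\|\zeta_h(u)-\zeta_h(v)\|^2$ is their Hamming distance divided by $BR$. No geodesic is forbidden, so at distance $j\le3L$ this quantity lies in $[j/R-5\cdot10^{-6},\ j/R]$. When one point moves along an edge, the squared distance changes at rate at most $2/R$. Passing to nearest vertices therefore changes the expression in (4) by at most $3/R$. This proves (a).

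In (b), the nearest vertices are at a distance in $[L-2,L+1]$. Some walker separates them by more than $s$. Hence $\operatorname{dist}(\tau_i\xi,\tau_i\xi')\ge s-1\ge999bR$. □

## D Wells that vary more slowly than their centers

Fix one graph $X=X_h$ and write $\zeta=\zeta_h$. For a probability vector $\mu$ on vertices, $\mathbb E_\mu$ denotes the corresponding average.

**Lemma 7 (Slow wells).** *Let $\varrho\ge1$. Let $Z$ be a $1$-Lipschitz map from $X$ to a Euclidean space, with*

$$\|Z(\xi)-Z(\xi')\|\ge10\varrho\quad\text{whenever }L-1\le\operatorname{dist}(\xi,\xi')\le L. \tag{5}$$

*There are functions $P_\xi\ge0$, for $\xi\in X$, with $6$-Lipschitz gradients and with $P_\xi(Z(o))=0$ for a vertex $o$ nearest to $\xi$. Whenever $\|x-Z(\xi)\|\le\varrho$, they satisfy:*

*(i) $P_\xi(x)\le4\varrho^2$ and $\|\nabla P_\xi(x)\|\le4\varrho$;*

*(ii) $\nabla P_\xi(x)=2(x-\mathbb E_\mu Z)$ for some $\mu$ with $\|\mathbb E_\mu\zeta-\zeta(\xi)\|\le1/100$;*

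*(iii) if also $\operatorname{dist}(\xi,\xi')\le1$ and $\|x-Z(\xi')\|\le\varrho$, then*

$$|P_\xi(x)-P_{\xi'}(x)|+\|\nabla P_\xi(x)-\nabla P_{\xi'}(x)\|\lesssim\varrho^2\operatorname{dist}(\xi,\xi')/R .$$

*Proof.* *Step 1: Definition and smoothness.* The ball of radius $2L$ about $\xi$ is an isometrically embedded tree. Let $\mu$ range over probability vectors on the vertices within distance $L$ of $\xi$. Work in $L^2(X)$, with length measure divided by $R$. With $[\xi,u]$ denoting the geodesic, set

$$Y_\mu=\sum_u\mu(u)\mathbf 1_{[\xi,u]},\qquad w_\xi(\cdot)=\min\Big\{1,\frac{(\operatorname{dist}(\xi,\cdot)-1)_+}{r}\Big\},\qquad r=10^{-5}R .$$

Then $0\le Y_\mu\le1$ and $\|Y_\mu\|^2\le L/R$. For $\lambda=8\cdot10^5\varrho^2$, define

$$I_\xi(\mu)=\|x-\mathbb E_\mu Z\|^2+\mathbb E_\mu\|x-Z\|^2+\lambda\|w_\xi Y_\mu\|^2,\qquad P_\xi(x)=\tfrac12\min_\mu I_\xi(\mu).$$

Grouping the measures by $z=\mathbb E_\mu Z$ gives

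$$P_\xi(x)=\|x\|^2-\max_z\big\{2\langle x,z\rangle-\tfrac12\|z\|^2-\Psi(z)\big\},$$

where $\Psi$ is a closed proper convex function that does not depend on $x$. The maximizer is the proximal point of $\Psi$ at $2x$, so it is $2$-Lipschitz in $x$. Thus $\nabla P_\xi(x)=2(x-\mathbb E_\mu Z)$ for any minimizing $\mu$, and this gradient is $6$-Lipschitz.

*Step 2: Size and direction.* The last term of $I_\xi$ vanishes at the point mass on $o$. In particular $P_\xi(Z(o))=0$. Now let $\|x-Z(\xi)\|\le\varrho$, put $d=\|x-Z(o)\|\le2\varrho$, and let $\mu$ be a minimizer. Then $I_\xi(\mu)\le2d^2$. Together with Jensen's inequality, this gives

$$\|x-\mathbb E_\mu Z\|\le d,\qquad\|w_\xi Y_\mu\|^2\le10^{-5}.$$

This proves (i).

The weight $w_\xi$ equals one beyond distance $r+1$ from $\xi$. Inside that distance, $\int Y_\mu^2\le\int Y_\mu\le(r+1)/R$. Hence $\|Y_\mu\|^2\le2.1\cdot10^{-5}$.

In a tree, $\|\mathbf 1_{[\xi,u]}-\mathbf 1_{[\xi,v]}\|^2=\operatorname{dist}(u,v)/R$. Polarizing (4) therefore yields

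$$\langle\zeta(u)-\zeta(\xi),\ \zeta(v)-\zeta(\xi)\rangle\le\langle\mathbf 1_{[\xi,u]},\mathbf 1_{[\xi,v]}\rangle+1.5\cdot10^{-5}.$$

Averaging over independent $u,v\sim\mu$ gives $\|\mathbb E_\mu\zeta-\zeta(\xi)\|^2<10^{-4}$. This proves (ii).

*Step 3: The minimizer avoids the boundary.* Let $\mu(u)>0$ and put $t=\|Z(u)-Z(o)\|$. Moving mass from $u$ to $o$ cannot decrease $I_\xi$, and it does not increase the last term. Differentiating the other two terms gives

$$(t-d)^2\le\|x-Z(u)\|^2\le d^2+2\langle x-\mathbb E_\mu Z,\ Z(u)-Z(o)\rangle\le d^2+2dt .$$

So $t\le4d\le8\varrho$, and $\|Z(u)-Z(\xi)\|<10\varrho$. By (5), $\operatorname{dist}(\xi,u)<L-1$.

*Step 4: Slow variation.* In the setting of (iii), let $\mu,\mu'$ minimize $I_\xi,I_{\xi'}$. By Step 3, both measures are feasible for both problems.

Write $w=w_\xi$ and $w'=w_{\xi'}$. Changing the base point from $\xi$ to $\xi'$ alters $Y_\mu$ only on $[\xi,\xi']$, where both weights vanish. We may therefore use base point $\xi$ in both problems. They then differ only through their weights, and

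$$|w-w'|\le\theta:=\operatorname{dist}(\xi,\xi')/r .$$

It follows that $|P_\xi(x)-P_{\xi'}(x)|\le\lambda\theta L/R$.

Put $z=\mathbb E_{\mu'}Z-\mathbb E_\mu Z$ and $D=Y_{\mu'}-Y_\mu$. Both objectives are convex quadratics in the measure, so first-order optimality gives

$$I_\xi(\mu')-I_\xi(\mu)\ge\|z\|^2+\lambda\|wD\|^2,\qquad I_{\xi'}(\mu)-I_{\xi'}(\mu')\ge\|z\|^2+\lambda\|w'D\|^2 .$$

The two left sides add up to

$$\lambda\langle(w^2-w'^2)D,\ Y_\mu+Y_{\mu'}\rangle\le2\lambda\theta\sqrt{L/R}\,\big(\|wD\|+\|w'D\|\big).$$

Completing both squares yields $\|z\|^2\le\lambda\theta^2L/R$. The two gradients differ by $2z$, which proves (iii). □

## E The Euclidean objectives

**Proposition 8.** *There is an absolute constant $C_1$ with the following property. For each integer $0\le J\le\ell$, there are functions $F_u$ on a Euclidean space of dimension at most $\ell^{C_1}R$, indexed by the vertices of $X_J$, such that:*

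*(a) $F_u(0)-\inf F_u\le(401\ell^2)^J$, and $\nabla F_u$ is $\ell^{C_1}$-Lipschitz;*

*(b) $\sup\|\nabla F_u-\nabla F_v\|\le\ell^{C_1}(\ell^{-J}R^{-1/2}+R^{-1})$ for every edge $uv$;*

*(c) at every point, the set of $u$ with $\|\nabla F_u\|<\ell^{-C_1}$ induces a forest.*

### E.1 Gates and pulls

Fix a smooth nonincreasing function $\psi$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$.

**Gates.** Apply Lemma 7 to $Z=\zeta_h$ with $\varrho=3$. Condition (5) follows from (4). Call the resulting well $P_\xi$, and put $e=\|x-\zeta_h(\xi)\|$. Property (ii), integrated from $\zeta_h(o)$, gives

$$\|\nabla P_\xi(x)-2(x-\zeta_h(\xi))\|\le\tfrac1{50},\qquad|P_\xi(x)-e^2|\le0.07\qquad(e\le3). \tag{6}$$

For $e\le3$, define

$$a_\xi(x)=\psi(P_\xi(x)),\qquad g_\xi(x)=(1-P_\xi(x))_+^2 .$$

Both take values in $[0,1]$ and vanish when $e\ge1.1$. Extend them by zero.

**Pulls.** For $\xi\in X_0$, put $Q_\xi(x)=\|x-\zeta_0(\xi)\|^2/\Gamma^2$. For $\xi\in X_h$ with $h\ge1$, apply Lemma 7 to

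$$Z=(\zeta_h/\Gamma,\ \zeta_{h-1}\circ\tau_1,\ \dots,\ \zeta_{h-1}\circ\tau_b),\qquad\varrho=3\sqrt b .$$

Its squared Lipschitz constant is at most $(1+b/\ell^2)/R\le1$. Condition (5) follows from Lemma 6(b) and (4), since $999b-10^{-5}\ge100\varrho^2$. Let $Q_\xi(x,x_1,\dots,x_b)$ be the resulting well, evaluated at $(x/\Gamma,x_1,\dots,x_b)$. At every level, set

$$c_\xi=\psi\Big(\frac{\|x\|-\Gamma}4\Big)\Big(1-\frac{Q_\xi}{200b}\Big).$$

The first factor is $1$ for $\|x\|\le\Gamma+1$ and $0$ for $\|x\|\ge\Gamma+2$.

Write $e_i=\|x_i-\zeta_{h-1}(\tau_i\xi)\|$. We use $c_\xi$ only where every $e_i\le2$, a condition that is empty when $h=0$. If also $\|x\|\le\Gamma+3$, the argument of the well is within $\sqrt{9+4b}\le\varrho$ of $Z(\xi)$. Lemma 7(i) then gives $0\le c_\xi\le1$. When $\|x\|<\Gamma+1$, parts (i) and (ii) also give

$$\|\nabla c_\xi\|\le\frac1{100},\qquad\nabla_xc_\xi=\frac{\bar z-x}{100b\Gamma^2}\quad\text{for some }\bar z\text{ with }\|\bar z-\zeta_h(\xi)\|\le\frac1{100}. \tag{7}$$

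At level zero these statements hold by direct calculation.

### E.2 The recursion

A *register* is a variable in $\mathbb R^N$. We use one register at level $J$ and $b$ registers at each level $0,\dots,J-1$. The total dimension is $(Jb+1)N\lesssim R$.

For $\xi\in X_h$ we define a function $\Phi^h_\xi$ of one register $x$ at level $h$ and of all registers below that level. Start with $\Phi^0_\xi=c_\xi$. For $h\ge1$, let $x_1,\dots,x_b$ be the registers at level $h-1$, and let $\mathbf w$ collect all lower ones. Abbreviate

$$a_i=a_{\tau_i\xi}(x_i),\qquad g_i=g_{\tau_i\xi}(x_i),\qquad A_i=a_1\cdots a_i,\qquad A_0=1,\qquad\Lambda=2b+1 .$$

Define

$$\Lambda\,\Phi^h_\xi=\sum_{i=1}^bA_{i-1}\Big(g_i+a_i+(1-a_i)\,\Phi^{h-1}_{\tau_i\xi}(x_i,\mathbf w)\Big)+A_b\,c_\xi(x,x_1,\dots,x_b). \tag{8}$$

All $b$ recursive terms use the same workspace $\mathbf w$. By induction, $0\le\Phi^h_\xi\le1$.

**Lemma 9 (An ascent direction exists until the codeword is found).** *Put $\gamma=1/(400b\Lambda\Gamma^2)$. Suppose that all registers have norm below $\Gamma+1$ and that $\|x-\zeta_h(\xi)\|\ge1/2$. Then there are a register $y$, at some level $j\le h$, and a target $z\ne y$ with $\|z\|\le\Gamma$, such that moving $y$ toward $z$ at unit speed increases $\Lambda^h\Phi^h_\xi$ at rate at least $\gamma\Lambda^j$. If $y$ is the register $x$, the target is $\zeta_h(\xi)$.*

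*Proof.* Use induction on $h$. Wherever (7) applies, moving $x$ toward $\zeta_h(\xi)$ increases $c_\xi$ at rate at least $0.49/(100b\Gamma^2)\ge\gamma\Lambda$. This settles $h=0$.

Let $h\ge1$ and write $P_i=P_{\tau_i\xi}(x_i)$. By (6), $e_i\le1/5$ implies that $a_i=1$ near the current point. If this holds for every $i$, then locally $\Lambda\Phi^h_\xi=\sum_i(g_i+1)+c_\xi$, and we move $x$ as above.

Otherwise let $i$ be the first index with $e_i>1/5$, so that $A_{i-1}=1$ locally. If $e_i\le3$, then (6) shows that moving $x_i$ toward $\zeta_{h-1}(\tau_i\xi)$ decreases $P_i$ at rate at least $1/3$. There are two cases.

*Case 1: $e_i\le3$ and $P_i\le1/2$.* Make this move. It increases $g_i$ at rate at least $1/3$. It does not decrease $a_i$, and the right side of (8) is nondecreasing in $a_i$.

The register $x_i$ enters (8) in only two other ways: through $c_\xi$, and through the pull $c_{\tau_i\xi}$ inside $\Phi^{h-1}_{\tau_i\xi}$. Both have coefficients in $[0,1]$, so by (7) each contributes at most $1/100$ in absolute value. Thus $\Lambda^h\Phi^h_\xi$ increases at rate at least $0.3\Lambda^{h-1}$.

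*Case 2: $e_i>3$ or $P_i>1/2$.* Now $a_i=0$ locally, and (6) gives $e_i\ge1/2$. Near the current point,

$$\Lambda\Phi^h_\xi=\sum_{j<i}(g_j+1)+g_i+\Phi^{h-1}_{\tau_i\xi}(x_i,\mathbf w).$$

Apply the induction hypothesis to the last term. A move in $\mathbf w$ leaves the other terms unchanged. A move of $x_i$ is directed toward $\zeta_{h-1}(\tau_i\xi)$, so it does not decrease $g_i$. □

### E.3 Smoothness and slow variation

Represent each register $y$ at level $j$ by the *scaled coordinates* $\Lambda^jy$. Let $U^h_\xi$ be $\Lambda^h\Phi^h_\xi$ as a function of these coordinates. Equation (8) becomes

$$U^h_\xi=\sum_{i=1}^b\alpha_i\,U^{h-1}_{\tau_i\xi}+\Lambda^{h-1}V, \tag{9}$$

where

$$\alpha_i=A_{i-1}(1-a_i),\qquad V=\sum_iA_{i-1}(g_i+a_i)+A_bc_\xi .$$

The weights satisfy $\alpha_i\ge0$ and $\sum_i\alpha_i\le1$.

The functions $\alpha_i$ and $V$ are sums of $O(b)$ products, each with at most $b+1$ factors in $[0,1]$. By Lemma 7 and the product rule, there is a number $M\lesssim1$, independent of $h$, with the following two properties in unscaled coordinates.

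- The values, the gradients and the Lipschitz constants of the gradients of $\alpha_i$ and $V$ are at most $M$.
- Moving $\xi$ by a distance $t\le1$ changes their values and gradients by at most $Mt/R$.

The lemma applies at both positions of $\xi$, because a nonzero gate requires $e_i\le1.1$ and a codeword moves by at most $10^{-3}$. The function $\Phi^0_\xi$ satisfies the same bounds with $Mt/\sqrt R$ in place of $Mt/R$.

The functions $\alpha_i$ and $V$ involve only levels $h-1$ and $h$. In scaled coordinates, each differentiation of them therefore gains a factor $\Lambda^{-(h-1)}$ or smaller. This cancels the bound $|U^{h-1}|\le\Lambda^{h-1}$.

Let $\kappa_h$ and $\beta_h$ be the largest Lipschitz constants of $U^h_\xi$ and $\nabla U^h_\xi$ over all $\xi$. Differentiating (9) gives

$$\kappa_h\le\kappa_{h-1}+(b+1)M,\qquad\beta_h\le\beta_{h-1}+2bM\kappa_{h-1}+(b+1)M .$$

Since $J\le\ell$, we obtain $\kappa_h,\beta_h\lesssim1$ for all $h\le J$.

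Let $\nu_h$ and $\nu_h'$ be the Lipschitz constants of $\xi\mapsto\Phi^h_\xi$ and $\xi\mapsto\nabla U^h_\xi$ in the supremum norm. Each $\tau_i$ contracts by $\ell$, so (9) gives

$$\nu_h\le\frac{\nu_{h-1}}\ell+\frac{(b+1)M}R,\qquad \nu'_h\le\frac{\nu'_{h-1}+bM\nu_{h-1}}\ell+\frac{bM\kappa_{h-1}+(b+1)M}R .$$

We start from $\nu_0,\nu_0'\le M/\sqrt R$. The first recurrence yields $\nu_h\lesssim\ell^{-h}R^{-1/2}+R^{-1}$. Substituting into the second and summing $J+1$ terms yields

$$\nu'_J\lesssim\ell^{-J}R^{-1/2}+R^{-1}. \tag{10}$$

### E.4 Proof of Proposition 8

Let $j(y)$ be the level of the register $y$. As a function of the scaled coordinates, define

$$F_u=-U^J_u+(\kappa_J+1)\sum_y\Lambda^{j(y)}(\|y\|-\Gamma)_+^2 .$$

Then $F_u(0)\le0$ and $F_u\ge-\Lambda^J\ge-(401\ell^2)^J$. The gradient of $F_u$ has Lipschitz constant at most $\beta_J+2(\kappa_J+1)$. This proves (a). The penalty does not depend on $u$, so (10) proves (b).

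Suppose that $\|\nabla F_u\|<\gamma$ at some point. No register has norm $\Gamma+1$ or more, since its penalty gradient would have norm at least $2(\kappa_J+1)$. Moving a register toward a target of norm at most $\Gamma$ does not increase the penalty. The move supplied by Lemma 9 would therefore decrease $F_u$ at rate at least $\gamma$ in scaled coordinates. So the hypothesis of that lemma fails, and the top register satisfies

$$\|x-\zeta_J(u)\|<1/2 .$$

The vertices $u$ with this property induce a forest. Indeed, by the girth bound, every cycle contains two vertices at distance exactly $L$. By (4), their codewords are more than $1$ apart. Since $1/\gamma\lesssim1$, this proves (c). □

## F Spectral geometry and proofs of the main results

### F.1 Proof of Theorem 5

We use Dvoretzky's theorem in the form of Figiel et al. (1977). Suppose a norm on $\mathbb R^m$ has maximum at most $b_0$ and mean $M_0$ on the Euclidean unit sphere. Then it is at least $M_0/2$ on the unit sphere of some subspace of dimension $\lfloor cm(M_0/b_0)^2\rfloor$, where $c>0$ is absolute.

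For the nuclear norm, $b_0=\sqrt k$. A standard Gaussian matrix $\Xi$ satisfies

$$\|\Xi\|_F^2\le\|\Xi\|_*\|\Xi\|_{\rm op},\qquad\mathbb E\|\Xi\|_F\ge\sqrt{m/2},\qquad\mathbb E\|\Xi\|_{\rm op}\le2\sqrt{m/k}.$$

By Cauchy–Schwarz,

$$M_0=\frac{\mathbb E\|\Xi\|_*}{\mathbb E\|\Xi\|_F}\ge\frac{\mathbb E\|\Xi\|_F}{\mathbb E\|\Xi\|_{\rm op}}\ge\frac{\sqrt k}3 .$$

Hence there is a subspace of dimension $\lfloor c_0m\rfloor$, with $c_0>0$ absolute, on which

$$\|Z\|_*\ge\sqrt k\,\|Z\|_F/6 . \tag{11}$$

Choose

$$\ell=2^{\lceil\sqrt n\rceil},\qquad\beta=\ell^{C_1},\qquad R=\lfloor c_0m/\beta\rfloor,\qquad\Delta=\frac1{144\beta^3\varepsilon^2}.$$

For sufficiently large constants $C$ and $n_0$, the hypotheses give $R\ge10^6$ and $\Delta\ge1$. Let $J$ be the largest integer with $(401\ell^2)^J\le\Delta$. Since $\Delta\le4^n$, we have $0\le J\le\sqrt n\le\ell$. Maximality of $J$ gives

$$\ell^{-J}\le\ell\cdot401^{(J+1)/2}\Delta^{-1/2}\le2^{O(\sqrt n)}\varepsilon . \tag{12}$$

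Take the functions $F_u$ of Proposition 8, and let $\iota$ be a linear isometry from their domain into the subspace (11). Define

$$f_u(W)=\frac1\Delta\,F_u\Big(\sqrt{\tfrac{\Delta}{\beta k}}\ \iota^{*}W\Big),\qquad\text{so that}\qquad\nabla f_u=\frac{12\beta\varepsilon}{\sqrt k}\,\iota\nabla F_u .$$

The initial gap is at most one. The gradient is $1/k$-Lipschitz in Frobenius norm, which implies item 3 and (1).

By (11), $\|\nabla f_u\|_*\ge2\beta\varepsilon\|\nabla F_u\|$. At an $\varepsilon$-stationary point we therefore have $\|\nabla F_u\|<1/\beta$, and Proposition 8(c) gives item 2.

For an edge $uv$, Proposition 8(b) and (12) give

$$\|\nabla f_u-\nabla f_v\|_\infty\le\frac{12\beta^2\varepsilon}{\sqrt k}\Big(\frac{\ell^{-J}}{\sqrt R}+\frac1R\Big)\le\frac{2^{O(\sqrt n)}}{\sqrt k}\Big(\frac{\varepsilon^2}{\sqrt m}+\frac\varepsilon m\Big).$$

This is item 1. □

### F.2 Proof of Theorem 1

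*Lower bound.* Let $C$ be the constant of Theorem 5. First suppose that $m\ge2^{C\sqrt n}$, and that a procedure satisfies (2) at a precision with $2^{-p}\ge2\cdot2^{C\sqrt n}\delta_\star$.

For each vertex $u$, choose a $(p+1)$-oracle $H_u$ for $f_u$. Let $\mu_u$ be the output law under $H_u$, and let $S_u$ be the set of $\varepsilon$-stationary points of $f_u$. Lemma 4 with $\alpha=1/3$ gives an edge $uv$ with

$$\mathrm{TV}(\mu_u,\mu_v)\ge0.98-\tfrac23>\tfrac14 .$$

By item 1 of Theorem 5, both $H_u$ and $H_v$ are $p$-oracles for the single objective $f_u$. A shared seed couples $\mu_u$ and $\mu_v$, so the outputs differ with probability greater than $1/4$. This contradicts (2).

Now suppose that $m<2^{C\sqrt n}$. Then $\log_2(1/\delta_\star)\le n+O(\sqrt n)$, so it suffices to show that $p\ge n$. Let $E_{11}$ be the first coordinate matrix. If $p<n$, the map $H(W)=W_{11}E_{11}$ is a $p$-oracle for both objectives

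$$f_\pm(W)=\tfrac12(W_{11}\mp2\varepsilon)^2 . \tag{13}$$

Their $\varepsilon$-stationary sets are disjoint. One output law cannot give both sets probability $2/3$.

*Upper bound.* Use the first procedure of Proposition 3 if $m\ge4^n$, and the second otherwise. In the second case $n+\log_2m\le3n$. At the stated precision, any two valid oracles give laws $\mu,\mu'$ that succeed with probability at least $2/3$ and satisfy $t:=\mathrm{TV}(\mu,\mu')\le1/8$.

We apply a weighted form of the correlated sampling of Broder (1997). The seed assigns an independent unit exponential variable $E_W$ to each dyadic matrix $W$. The procedure enumerates its finitely many possible outputs and returns the maximizer of $\mu(W)/E_W$. This maximizer is almost surely unique, so finite approximations identify it. Its law is $\mu$.

For $W$ in both supports, the probability that both runs return $W$ is

$$\Big(\sum_{W'}\max\Big\{\frac{\mu(W')}{\mu(W)},\frac{\mu'(W')}{\mu'(W)}\Big\}\Big)^{-1}\ge\frac{\min\{\mu(W),\mu'(W)\}}{1+t}.$$

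Summing over $W$, the runs agree with probability at least $(1-t)/(1+t)>3/4$. □

### F.3 Proof of Corollary 2

For the upper bound, apply Proposition 3 with $H=\nabla f$, choosing between the two procedures as above.

For the lower bound with $m\ge2^{C\sqrt n}$, apply Lemma 4 to the laws $S(f_u)$ of Theorem 5. Two of them are at total variation distance greater than $1/4$, while their gradients differ by at most $2^{C\sqrt n}\delta_\star$.

For smaller $m$, the objectives (13) force distance at least $1/3$, and their gradients differ by $4\varepsilon$. Hence $\mathfrak L\ge1/(12\varepsilon)\ge2^{-O(\sqrt n)}/\delta_\star$. □
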